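# Product Design under Mixed Logit Choices with Bounded Tastes: How Many Price-Quality Tiers Does an Optimal Line Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition.** A firm chooses the quality and price of each new product, possibly alongside existing products. Demand follows a mixed logit model with price-quality interaction. We ask how many distinct price-quality pairs, or tiers, an optimal line contains.

**Academic/Practical Relevance.** The multinomial logit (MNL) model predicts one tier for products with the same cost and price sensitivity. The classical screening model predicts a continuum. Mixed logit combines the ingredients of both, but its profit function is not concave and little is known about its optimal lines.

**Methodology.** We represent a line as a measure on designs and continue its first- and second-order optimality conditions to complex qualities and prices.

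**Results.** We assume one quality attribute, bounded taste coefficients, and a common cost function that is exponential or a nonlinear polynomial with nonnegative coefficients. Suppose the firm may offer a continuum of products and pays in proportion to the size of its catalog. Then every optimal line has at most $K$ tiers, whatever the joint distribution of the quality, price and interaction coefficients on a given compact set. The constant $K$ is not explicit, but it does not depend on that distribution. If only the quality coefficient is random, we obtain an explicit bound that also holds for any finite number of products and is independent of that number. For quadratic cost, with no interaction and no existing products, the order of this bound is sharp.

**Managerial Implications.** Under these assumptions, grouping many variants into a bounded number of tiers is exactly optimal, even when sharing a design saves the firm nothing.

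**Keywords:** *Product Line Design, Mixed Logit, Price Tiers, Screening*

## 1 Introduction

Firms often sell many more products than they have prices. A yogurt maker carries dozens of flavors but groups them into a few lines, with one price for each line (Draganska and Jain 2006). Apparel and paint sellers likewise arrange many colors into "good, better, best" grades. One explanation is that each additional grade is costly to engineer and administer. In this paper we ask whether a firm would use tiers if additional grades were free.

The two standard models of product line design give opposite answers. Li, Webster and Yu (2020) solve the joint quality and price problem under MNL demand. In their solution, products with the same cost function and price coefficients receive the same quality and markup. This remains true with price-quality interaction, under their curvature condition. Differentiation therefore has to originate in differences among the products, because all customers share the same coefficients. In Mussa and Rosen (1978), customers differ in their taste for quality but have no idiosyncratic preferences over products, and the optimal line is typically a continuum.

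Empirical demand models usually contain both random coefficients and logit shocks (Berry et al. 1995, McFadden and Train 2000). We study the problem of Li et al. (2020) in this setting, with bounded coefficients and a common polynomial or exponential cost. In variation (i), the firm designs $n$ given products. In variation (ii), products are infinitesimal and the firm also chooses the size of its catalog, at a constant cost per unit of size. Neither variation rewards the firm for giving two products the same design.

We make three contributions. First, in variation (ii), every optimal line has finitely many tiers, and one bound serves all taste distributions on a given compact set (Theorem 1). The quality, price and interaction coefficients may all be random and arbitrarily correlated. No single-crossing, hazard-rate or concavity condition is imposed. Second, when only the quality coefficient is random, we give explicit bounds for both variations, independent of the numbers of products and customer segments (Theorem 2). For example, adding logit shocks of any scale $\sigma>0$ to the textbook Mussa–Rosen market collapses its continuum into at most $4/\sigma+5$ tiers. Third, we construct markets with quadratic cost that attain the explicit bound up to a constant factor (Theorem 3).

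The first result cannot be obtained by counting the designs that satisfy the first-order condition, because these can form a curve. We use the second-order condition, which says that the firm cannot gain by redistributing variants among its tiers. If tiers accumulate along a curve, this condition propagates to the whole complex continuation of the curve. That continuation must reach a negative markup, where the condition fails.

Section 2 discusses related work. Section 3 presents the model and results, and Section 4 concludes. Proofs are in the appendix.

## 2 Literature Review

Logit profit is not concave in prices (Hanson and Martin 1996), but under MNL it is concave in market shares (Dong et al. 2009). Li et al. (2020) extend this approach to continuous quality, price-quality interaction and existing products. We adopt their utility function and the two cost families that they highlight. Concavity is lost under mixed logit (Li et al. 2019), and subsequent work is largely algorithmic. Van de Geer and den Boer (2022) give an approximation scheme whose running time is exponential in the number of segments. Zhu et al. (2026) prove hardness and develop exact methods for pricing on a given grid. These papers take qualities as fixed. With $N$ segments, Carathéodory's theorem gives an optimal line with at most $2N+1$ tiers in variation (ii). That bound grows with $N$ and says nothing about continuous distributions.

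In screening, rich menus are the usual outcome (Mussa and Rosen 1978; see Lahr et al. 2026 for recent conditions that force infinite menus). Finite menus arise when the seller also controls buyers' information (Bergemann et al. 2022), and discrete prices arise when the seller is inattentive (Matějka 2016). Our firm has neither feature. Closest to our demand model, Ghili et al. (2025) add logit shocks to a screening problem with two given versions and determine which has the higher price. They point out the lack of tools for a full characterization once such shocks are present.

Our methods draw on two other literatures. The first uses analyticity of a first-order condition to prove that an optimal measure is discrete, beginning with Smith (1971). Dytso et al. (2020) and Polyanskiy and Wu (2020) count atoms by Jensen-type inequalities, and Han et al. (2026) obtain probabilistic bounds in higher dimensions. Those problems are concave. Theorem 2 adapts their counting method to a nonconcave profit function. The oscillating mixture behind Theorem 3 is inspired by Kashyap and Krishnapur (2022).

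The second literature studies minimizers of quadratic energies, whose kernels must be positive semidefinite, up to a constant, on the support (Finster and Schiefeneder 2013, Bilyk et al. 2021). Park (2026) uses this property to bound supports on semialgebraic curves. We use the same kind of necessary condition. In our problem, however, both the kernel and the curve depend on the unknown solution, and the curve need not be algebraic.

## 3 Model

A customer has type $\omega=(\theta,b,\beta)$, drawn from a distribution $F$. Her utility from a product with quality $x_i\in[0,x^+]$ and price $p_i$ is
$$u_i=\theta x_i-bp_i+\beta x_ip_i+a_i+\epsilon_i ,$$
and her utility from not buying is $\epsilon_0$. The shocks are independent standard Gumbel variables. Setting $\theta=1$ and making $b,\beta$ deterministic gives the utility of Li et al. (2020), with coefficients common to all products.

**Assumption 1.** *$F$ is supported in a compact set $\Omega$ on which $\theta\ge0$, $\beta\ge0$ and $b-\beta x^+\ge\underline s>0$.*

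**Assumption 2.** *New products share a unit cost $c(x)$. It is either a polynomial of degree at least two with nonnegative coefficients, or $c_0+c_1e^{\alpha x}$ with $c_0\ge0$ and $c_1,\alpha>0$.*

A finite set $J$ of existing products has fixed qualities in $[0,x^+]$, fixed prices, mean utilities $\bar u_j(\omega)$ of the above form, and markups $\bar m_j\ge0$. A rival's product can be included with $\bar m_j=0$. Let $\mu=\max_j\bar m_j$, with $\mu=0$ if $J=\emptyset$.

A *design* is a pair $z=(x,m)\in\mathcal D=[0,x^+]\times[0,\infty)$, where $m=p-c(x)$ is the markup. Its attraction is
$$k(\omega,z)=\exp\{\theta x-(b-\beta x)(c(x)+m)\}.$$
A *line* is a finite nonnegative measure $\nu$ on $\mathcal D$. Its total mass $|\nu|$ is its *size*, and the points of its support are its *tiers*. Define
$$D_\nu(\omega)=1+\sum_{j\in J}e^{\bar u_j}+\int k\,d\nu,\qquad R_\nu(\omega)=\frac{\sum_{j\in J}\bar m_je^{\bar u_j}+\int mk\,d\nu}{D_\nu(\omega)} .$$
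Then $R_\nu(\omega)$ is the profit from type $\omega$, and total profit is $\Pi(\nu)=\int R_\nu\,dF$. We consider two problems.

**Variation (i).** Given $a_1,\dots,a_n$, choose $z_1,\dots,z_n$ to maximize $\Pi(\nu)$, where $\nu=\sum_ie^{a_i}\delta_{z_i}$.

**Variation (ii).** Given $\lambda>0$, choose any line $\nu$ to maximize $\Pi(\nu)-\lambda|\nu|$.

Variation (ii) is the limit of markets in which each product has a small weight $e^{a_i}=\eta$ and costs $\lambda\eta$ to introduce, whether or not its design is shared. A continuum of tiers is feasible and costs no more than one tier of the same size.

The marginal profit of a design and the cannibalization between two designs are
$$H_\nu(z)=\int(m-R_\nu)\frac{k(\omega,z)}{D_\nu}\,dF,\qquad Q_\nu(z,z')=\int\Big(\frac{m+m'}2-R_\nu\Big)\frac{k(\omega,z)k(\omega,z')}{D_\nu^2}\,dF .$$

**Lemma 1.** *Both variations have optimal lines. In variation (ii), there are constants $A$ and $M$, independent of $F$, such that every optimal line satisfies the following.*

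*(a) $|\nu|\le A$ and $\operatorname{supp}\nu\subset[0,x^+]\times[0,M]$.*

*(b) $H_\nu\le\lambda$ on $\mathcal D$, with equality on $\operatorname{supp}\nu$.*

*(c) The matrix $[Q_\nu(z_i,z_j)]$ is positive semidefinite for every finite set of tiers.*

### 3.1 Random Quality, Price and Interaction Coefficients

Our main result places no restriction on the shape of $F$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a finite $K$, depending only on $\Omega$, $c$, $x^+$, $\lambda$ and the existing products, with the following property. For every distribution $F$ on $\Omega$, every optimal line in variation (ii) has at most $K$ tiers.*

Thus refining a segmentation of the market, even to a continuum of types, cannot raise the number of tiers beyond $K$.

Apart from compactness of $\Omega$ and continuity of the $\bar u_j$, the proof uses only three properties of the attraction function. They are verified in Appendix A.1.

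- **(P1)** $k$ is continuous and nowhere zero on $\Omega\times\mathbb C^2$, entire in $z$, and positive for real $z$.
- **(P2)** $k\le\bar ke^{-\underline sm}$ on $\Omega\times\mathcal D$ for some constant $\bar k$.
- **(P3)** $\inf_{x\in\mathbb C}\max_{\omega\in\Omega}|k(\omega,x,m)|=0$ for each $m\ge0$.

The theorem therefore holds for any other utility with these properties, with any number of bounded random coefficients. A random brand intercept is one example.

The theorem has the following consequence for indivisible products.

**Corollary 1.** *Suppose the firm chooses a whole number of products, each with weight $\eta$ and introduction cost $\lambda\eta$.*

*(a) Some such line with at most $K$ tiers is within $C\eta^2$ of optimal, where $C$ is independent of $F$ and $\eta$.*

*(b) For fixed $F$, any sequence of optimal lines with $\eta\to0$ has a subsequence converging weakly to a line with at most $K$ tiers.*

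For small $\eta$, the loss in (a) is far below the cost of introducing one product.

If the taste for quality varies continuously, finiteness does not depend on the linear catalog cost.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and the support of $F$ contains a segment of positive length along which only $\theta$ varies. For every $A>0$, $\Pi$ has a maximizer among lines of size $A$, and every maximizer has finitely many tiers.*

A line that is optimal under any cost of catalog size is optimal for its own size, so the proposition covers all such costs. It does not assert a bound that is uniform in $F$.

**Example.** The set $\{H_\nu=\lambda\}$ in Lemma 1(b) can be infinite. Take $c(x)=e^x$, $x^+=1$, $\beta=0$ and $J=\emptyset$. Let $\rho(b)=\frac32(1.01-b)$ on $[0.01,1.01]$ and zero elsewhere, and let $g(p)=\int e^{-bp}\rho(b)\,db$.

Customers with $\theta=1$ have density $\lambda\,\rho*\rho$ in $b$. Those with $\theta=0$ have density $\lambda[2\rho-(\rho*\rho)']$. The catalog cost $\lambda$ is chosen so that the total mass is one. To see that the second density is nonnegative, put $t=b-0.02$. For $t\in[0,1]$,
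$$(\rho*\rho)'=\tfrac94(1-2t+t^2/2)\le3(0.99-t)^+=2\rho,$$
and elsewhere $(\rho*\rho)'\le0$. At the empty line, with $p=e^x+m$,
$$H_0(x,m)=\lambda m\,(2g-pg^2+e^xg^2)=\lambda\big[1-(1-mg(p))^2\big].$$
The empty line is optimal because $\Pi(\nu)\le\int H_0\,d\nu$. Since $1/g(10)\approx8.19$, we have $H_0=\lambda$ along an arc of feasible designs near $(0.6,8.19)$.

### 3.2 Common Price Sensitivity

Now let $b$ and $\beta$ be common to all customers, and let $\theta$ have any distribution on $[\theta_-,\theta_+]$. Write $\Delta=\theta_+-\theta_-$. In this case tiers are exact for indivisible products, and we can count them.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and only $\theta$ is random. In either variation, every optimal line satisfies the following.*

*(a) Let $\beta=0$ and $J=\emptyset$. For any $\hat x>0$ with $bc'(\hat x)\ge2\theta_+$, the number of tiers is at most*
$$2\Delta\hat x+2+\log\frac{2c'(4\hat x)}{c'(\hat x)} .$$

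*(b) Let $\beta=0$ and let $J$ be arbitrary. The same bound holds for any $\hat x>0$ with*
$$bc'(\hat x)\ge2\theta_++\Delta\max\{b\mu,e^{\Delta x^+}\}.$$

*(c) Let $\beta>0$ and let $J$ be arbitrary. Put $\hat x=b/\beta$ and $\Gamma=1+\theta_+\hat x+bc(4\hat x)+b\hat xc'(4\hat x)$. The number of tiers is at most*
$$2\Delta\hat x+2+2\log(8\Gamma).$$

None of these bounds involves $n$, the $a_i$, $\lambda$ or the shape of $F$. The quantity $\Delta\hat x$ measures how much customers disagree about the reference quality $\hat x$, in units of the logit shock. For quadratic cost, the bound in (a) is at most $2\Delta\hat x+5$.

Because rivals can be placed in $J$, parts (b) and (c) also bound each firm's tiers in any pure equilibrium in qualities and prices. When $\beta=0$, a product-specific additive cost can be absorbed into $a_i$, and the theorem then counts quality-markup pairs. When $\beta>0$ this is not possible, which is the source of differentiation in Corollary 5 of Li et al. (2020).

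**Example.** Let utility be $\theta x-p+\sigma\epsilon$, with $\theta$ uniform on $[0,1]$, $c(x)=x^2/2$, $x^+=1$ and $J=\emptyset$. At $\sigma=0$, the optimal menu gives type $\theta$ the quality $(2\theta-1)^+$, so every quality in $(0,1]$ is sold. For $\sigma>0$, divide utility by $\sigma$ and apply (a) with $\Delta=b=1/\sigma$ and $\hat x=2$. However many products the firm sells, it uses at most $4/\sigma+5$ tiers.

### 3.3 Effect of Taste Dispersion on the Number of Tiers

The linear dependence on $\Delta\hat x$ cannot be improved in general. Fix an integer $K\ge1$, put $\ell=3\sqrt K$, and consider the market
$$b=1,\quad\beta=0,\quad J=\emptyset,\quad[\theta_-,\theta_+]=[0,3\ell],\quad x^+=\ell,\quad c(x)=\ell x+x^2/2. \tag{1}$$
Theorem 2(a) applies with $\hat x=5\ell$. Since $\Delta\hat x=135K$, it allows at most $270K+5$ tiers.

**Theorem 3.** *In market (1), for every $n\ge K$, there are a distribution $F$ and constants $a_1=\dots=a_n$ such that every optimal line in variation (i) has at least $K$ tiers. There are also $F$ and $\lambda$ for which the same holds in variation (ii). In both cases $F$ has a smooth positive density.*

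The construction uses markets in which the firm's share is small. It is a worst-case result and does not give the count for any particular familiar distribution.

The same argument shows that two of our restrictions are needed for Theorem 2 (Appendix A.8). With a suitable increasing, strictly convex, real-analytic cost outside Assumption 2, the number of tiers is unbounded on a fixed taste interval. It is also unbounded with two quality attributes and quadratic cost.

## 4 Conclusion and Discussion

For one quality attribute, bounded tastes and the cost functions studied here, mixed logit design lies between the single tier of the MNL model and the continuum of screening theory. Heterogeneity can make many tiers worthwhile, but their number stays bounded even when the firm may offer a continuum of designs. When only the taste for quality is random, the same holds exactly for lines of any finite length. The firm can then restrict its search to a bounded number of designs and the assignment of products to them.

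Three questions remain open. The constant in Theorem 1 comes from a compactness argument, and we do not have an explicit value. When price sensitivity is random, we prove only approximate tiering for indivisible products. Finally, with several quality attributes, the number of distinct markups may still be bounded, but our geometric argument is specific to two design variables.

## A Appendix

### A.1 Verification of (P1)–(P3)

Properties (P1) and (P2) are immediate. For (P3), take $x_l=r_le^{i\phi}$ with $r_l\to\infty$, as follows.

- If $c$ has degree $d$, let $\phi=\pi/(2d+1)$ and $\chi=d\phi$.
- If $c$ is exponential, let $\phi=\pi/4$ and $\chi=3\pi/8$, and choose $\alpha r_l\sin\phi\in\chi+2\pi\mathbb Z$.

In both cases $p_l=c(x_l)+m$ satisfies $|p_l|/r_l\to\infty$ and $\arg p_l\to\chi$, and $\cos\chi>0>\cos(\chi+\phi)$. For large $l$, uniformly on $\Omega$,
$$\operatorname{Re}(\theta x_l-bp_l+\beta x_lp_l)\le r_l\max_\Omega\theta-\tfrac12\underline s|p_l|\cos\chi\to-\infty.\qquad\square$$

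### A.2 Proof of Lemma 1

*A bound on profit.* Fix $\omega$ and let $t=\int mk\,d\nu/(1+\int k\,d\nu)$. By (P2),
$$t=\int(m-t)k\,d\nu\le\bar k|\nu|e^{-\underline st}/\underline s .$$
Since $e^y-1\le ye^y$ and $R_\nu\le\mu+t$, we obtain
$$0\le R_\nu\le\mu+\log(1+\bar k|\nu|)/\underline s. \tag{2}$$

*An expansion.* For a signed measure $\xi$ with $\nu+\xi\ge0$, put $W_\xi=\int k\,d\xi$ and $E_\xi=\int(m-R_\nu)k\,d\xi$. Then $R_{\nu+\xi}-R_\nu=E_\xi/(D_\nu+W_\xi)$, so
$$\Pi(\nu+\xi)-\Pi(\nu)=\int H_\nu\,d\xi-\int\frac{E_\xi W_\xi}{D_\nu(D_\nu+W_\xi)}\,dF. \tag{3}$$

*Existence.* In variation (i), allow $m_i=\infty$, which removes product $i$. A maximizer exists by compactness. It removes no product, because restoring one at a markup above $\max_\omega R_\nu$ strictly raises the profit from every type.

In variation (ii), (2) shows that lines with nonnegative objective have size at most some $A$ independent of $F$. The set $\{|\nu|\le A\}$ is vaguely compact. On it, $\Pi$ is continuous because $k$ and $mk$ vanish as $m\to\infty$, and $|\nu|$ is lower semicontinuous. Hence a maximizer exists.

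*Optimality conditions.* Taking $\xi=t\delta_z$ with $t\downarrow0$ in (3) gives $H_\nu\le\lambda$. Next take $\xi=th\nu$, with $h$ bounded and $t$ small of either sign. The first-order term gives $H_\nu=\lambda$ on the support. The second-order term gives
$$\iint Q_\nu(z,z')h(z)h(z')\,d\nu\,d\nu\ge0 .$$
Let $h=\sum_it_i\mathbf 1_{B_i}/\nu(B_i)$, where the balls $B_i$ shrink to the tiers $z_i$. This proves (c). Finally, each tier satisfies $\lambda=H_\nu\le\bar kme^{-\underline sm}$, which bounds $m$. $\square$

### A.3 Proof of Theorem 1

We need two lemmas. Let $P\subset\mathbb C^2$ be a closed polydisc centered at the origin. Let $\mathcal A$ be the space of functions continuous on $P$ and holomorphic inside, with the supremum norm. A finitely supported complex measure $\xi=\sum_it_i\delta_{z_i}$ on $P$ is a functional on $\mathcal A$, and $\|\xi\|$ denotes its norm as a functional. By (P1), $Q=Q_\nu$ is entire on $\mathbb C^2\times\mathbb C^2$. Define
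$$Q[\xi,\xi']=\sum_{i,j}t_i\overline{t'_j}\,Q(z_i,\overline{z'_j}),\qquad Q[\xi]=Q[\xi,\xi]\in\mathbb R .$$

**Lemma 2.** *Suppose $|Q|\le C$ on $P\times P$. Let $\mathcal L$ be a finite-dimensional space of such measures on which $Q[\cdot]\ge0$. If $\|\xi_0\|\le2$ and $Q[\xi_0]\le-\varepsilon<0$, then some $f\in\mathcal A$ is annihilated by $\mathcal L$ and satisfies $\int f\,d\xi_0=1$ and $\|f\|\le10C/\varepsilon$.*

*Proof.* The function $z\mapsto\sum_j\overline{t'_j}Q(z,\overline{z'_j})$ belongs to $\mathcal A$. Its conjugate is $\int Q(\bar z,\cdot)\,d\xi'$, so its norm is at most $C\|\xi'\|$. Hence $|Q[\xi,\xi']|\le C\|\xi\|\|\xi'\|$, and in particular $\varepsilon\le4C$.

If $\xi\in\mathcal L$ and $r=\|\xi-\xi_0\|$, then
$$0\le Q[\xi]\le-\varepsilon+C(4r+r^2).$$
This forces $r\ge\varepsilon/(5C)$. Because $\mathcal L$ is finite-dimensional, the Hahn–Banach theorem shows that the distance from $\xi_0$ to $\mathcal L$ equals the norm of $\xi_0$ on the functions annihilated by $\mathcal L$. The claim follows. $\square$

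The second lemma is a classical fact of Hartogs type. We include a proof.

**Lemma 3.** *Let $V$ be an irreducible closed analytic curve in $\mathbb C^2$ that is not a line $\{m=\text{const}\}$. Then $V$ contains a point whose coordinate $m$ is real and negative.*

*Proof.* Choose $x_0$ with $V\ne\{x=x_0\}$. The set $E=\{m:(x_0,m)\in V\}$ is closed and discrete. On the domain $\mathbb C\setminus E$, define
$$\varphi(m)=\max\{-\log|x-x_0|:(x,m)\in V\},$$
with $\varphi(m)=-\infty$ if there is no such $x$. Since $V$ is closed, the maximum is otherwise attained and $\varphi$ is upper semicontinuous. Since $m$ is nonconstant on $V$, $\varphi\not\equiv-\infty$.

Suppose the maximum at $m_1$ is attained at $x_1$. By Weierstrass preparation, $V$ is given near $(x_1,m_1)$ by the roots of a monic polynomial $w(\cdot,m)$. Its coefficients are holomorphic in $m$, and $w(x,m_1)=(x-x_1)^d$ for some $d\ge1$. The function $-d^{-1}\log|w(x_0,m)|$ is harmonic near $m_1$, is at most $\varphi$, and equals $\varphi$ at $m_1$.

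Thus $\varphi$ satisfies the local submean inequality and is subharmonic. The set $\{\varphi=-\infty\}$ is therefore polar and contains no segment (Ransford 1995, Chapter 3). So $\varphi$ is finite somewhere on the negative real axis. $\square$

*Proof of Theorem 1.* Suppose there is no uniform bound. Then there are distributions $F_l$, optimal lines $\nu_l$, and finite sets $S_l\subset\operatorname{supp}\nu_l$ with $|S_l|\to\infty$. By Lemma 1(a), all the $S_l$ lie in one compact set. After passing to a subsequence, there is a point $z^*=(x^*,m^*)$ such that
$$|S_l\cap B|\to\infty\quad\text{for every ball }B\text{ centered at }z^*. \tag{4}$$
Write $H_l$ and $Q_l$ for the associated functions. By Lemma 1(a) and (2), $0\le R_{\nu_l}\le\bar R$ and $1\le D_{\nu_l}\le\bar D$, with constants independent of $l$.

*Step 1: a limiting curve.* On $\mathbb C^2$,
$$|H_l(x,m)|\le(|m|+\bar R)\max_\omega|k(\omega,x,m)|.$$
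By Montel's theorem, a subsequence converges locally uniformly to an entire function $H$ obeying the same bound. Lemma 1(b) and (4) give $H(z^*)=\lambda$. By (P3), $H$ is not identically $\lambda$ on the line $\{m=m^*\}$.

Hence $\{H=\lambda\}$ is an analytic curve. It has finitely many local branches at $z^*$, which belong to global irreducible components $V_1,\dots,V_r$. None of these is a line $\{m=\text{const}\}$. By Lemma 3, each $V_j$ contains a point $\zeta_j$ with markup $m_j<0$.

The normalization of $V_j$ is a connected Riemann surface, and its points over $z^*$ correspond to the local branches of $V_j$ (Chirka 1989). Join each of these points by a path to a point over $\zeta_j$. Choose $P$ so that its interior contains the images of all these paths and the set $[0,x^+]\times[0,M]$. By the identity theorem along the paths,
$$\text{a function holomorphic inside }P\text{ that vanishes on a branch of }V_j\text{ at }z^*\text{ vanishes at }\zeta_j. \tag{5}$$

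*Step 2: further equations satisfied by the tiers.* The $Q_l$ are uniformly bounded on $P\times P$. Moreover,
$$Q_l[\delta_{\zeta_j}]=\int(m_j-R_{\nu_l})\frac{|k(\omega,\zeta_j)|^2}{D_{\nu_l}^2}\,dF_l\le\frac{m_j}{\bar D^2}\min_\omega|k(\omega,\zeta_j)|^2<0,$$
and this bound does not depend on $l$. By Lemma 1(c), $Q_l[\cdot]\ge0$ on the complex measures supported on $S_l$.

Lemma 2 now gives functions $f_{j,l}\in\mathcal A$, bounded uniformly in $l$, with $f_{j,l}=0$ on $S_l$ and $f_{j,l}(\zeta_j)=1$. Along a further subsequence, $f_{j,l}\to f_j$ locally uniformly inside $P$, and $f_j(\zeta_j)=1$. By (5), $f_j$ does not vanish identically on any branch of $V_j$ at $z^*$.

For each branch at $z^*$, the vectors $t\in\mathbb C^r$ for which $\sum_jt_jf_j$ vanishes on that branch therefore form a proper subspace. Choose $t$ outside these finitely many subspaces. Then $z^*$ is an isolated zero of the map
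$$\Phi=\Big(H-\lambda,\ \sum_jt_jf_j\Big).$$

*Step 3: counting.* Take a closed ball $B$ inside $P$, centered at $z^*$, in which $\Phi$ has no other zero. Rouché's theorem in $\mathbb C^2$ states that a holomorphic map $\tilde\Phi$ with $|\tilde\Phi-\Phi|<|\Phi|$ on $\partial B$ has the same finite number of zeros in $B$ as $\Phi$, counted with multiplicity (Chirka 1989).

For large $l$, it applies to $\Phi_l=(H_l-\lambda,\sum_jt_jf_{j,l})$. But $\Phi_l$ vanishes on $S_l$, which contradicts (4). $\square$

### A.4 Proof of Corollary 1

Take an optimal line $\nu$ of variation (ii), and round each of its atoms down to a multiple of $\eta$. The change $\xi$ has total variation at most $K\eta$ and is supported where $H_\nu=\lambda$. The first-order term in (3) cancels the change in catalog cost. The loss is thus at most $(M+\bar R)\bar k^2K^2\eta^2$. Since variation (ii) is a relaxation of the indivisible problem, (a) follows.

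For (b), the lines have size at most $A$, so a subsequence converges vaguely. By (a), their objective values converge to the optimum of variation (ii). Continuity of $\Pi$ and lower semicontinuity of size show that the limit is optimal. The sizes must also converge to its size, since otherwise the limit would exceed the optimum. Convergence is therefore weak, and Theorem 1 applies to the limit. $\square$

### A.5 Proof of Proposition 1

A maximizer over $\{|\nu|\le A\}$ exists as in A.2. Its size is $A$, because adding mass at a high enough markup raises profit.

Let $\nu$ be any maximizer. Taking $\xi=t(A\delta_z-\nu)$ in (3) gives $H_\nu\le\lambda:=A^{-1}\int H_\nu\,d\nu$, and hence equality on the support. We have $\lambda>0$ because $H_\nu>0$ at high markups. The support is therefore compact. The argument for Lemma 1(c) shows that $Q_\nu[\xi]\ge0$ for measures $\xi$ of total mass zero on finitely many tiers.

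Suppose the support is infinite, and repeat A.3 with $F_l=F$ and $\nu_l=\nu$. Only the construction of $f_{j,l}$ changes.

Write $\zeta_j=(x_j,m_j)$. At real points with negative markup, $H_\nu<0$. Since $H_\nu(\zeta_j)=\lambda$, $x_j$ is not real. The argument of $k(\omega,\zeta_j)$ therefore varies along the segment in the hypothesis. By continuity, $k(\omega,\zeta_j)$ is nonreal on a set of positive $F$-measure. Hence
$$Q_\nu[\delta_{\zeta_j}-\delta_{\bar\zeta_j}]=\int(m_j-R_\nu)\frac{|k(\omega,\zeta_j)-k(\omega,\bar\zeta_j)|^2}{D_\nu^2}\,dF<0 .$$

Apply Lemma 2 with $\mathcal L$ the measures of total mass zero on $S_l$. It gives a function $f$, bounded uniformly in $l$, that is constant on $S_l$ and has $f(\zeta_j)-f(\bar\zeta_j)=1$. Subtract that constant. Replacing $f(z)$ by $\overline{f(\bar z)}$ if necessary, we have $|f(\zeta_j)|\ge1/2$. Then $f_{j,l}=f/f(\zeta_j)$ has the properties required in Step 2. $\square$

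### A.6 Proof of Theorem 2

Let $\nu\neq0$ be optimal, and drop the subscript $\nu$. Put $s(x)=b-\beta x$, $dG=dF/D$, and
$$Z(x)=\int e^{\theta x}\,dG,\qquad Y(x)=\int R(\theta)e^{\theta x}\,dG .$$
Then $H=e^{-s(c+m)}(mZ-Y)$. Let $\mathbb E_x$ denote expectation under $e^{\theta x}dG/Z(x)$.

*Step 1: one equation for all tiers.* In variation (i), (3) shows that the gradient of profit in $z_i$ is $e^{a_i}\nabla H(z_i)$. In variation (ii), each tier maximizes $H$. At $m=0$ we have $\partial_mH>0$. So in both variations each tier has $m>0$ and $\partial_mH=0$, that is,
$$m=1/s(x)+\mathbb E_xR. \tag{6}$$
Quality thus determines the markup. If $0<x<x^+$, then also $\partial_xH=0$. Substituting (6) turns this condition into $f(x)=0$, where
$$f=\beta Z^2+s\,(ZZ'+\beta cZ^2+\beta YZ)-s^2c'Z^2-s^2(Y'Z-YZ'). \tag{7}$$
The function $f$ is entire, and the number of tiers is at most two plus its number of zeros in $(0,x^+)$.

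*Step 2: a counting rule.* Let $x_0$ be real with $f(x_0)\ne0$, and put
$$\mathcal E(x)=\max_{t\in[2\theta_-,2\theta_+]}e^{t\operatorname{Re}(x-x_0)}.$$
Suppose that
$$|f(x)|\le L\,|f(x_0)|\,\mathcal E(x)\quad\text{on the circle }|x-x_0|=e\hat x. \tag{8}$$
The mean of $\log\mathcal E$ on this circle is $(2e/\pi)\Delta\hat x\le2\Delta\hat x$. In Jensen's formula, each zero with $|x-x_0|\le\hat x$ contributes at least one. There are therefore at most $2\Delta\hat x+\log L$ such zeros.

*Step 3: the variation of $R$ when $\beta=0$.* We claim that
$$(\theta-\theta')(R(\theta)-R(\theta'))\ge-\Delta B, \tag{9}$$
with $B=0$ in case (a) and $B=\max\{\mu,e^{\Delta x^+}/b\}$ in case (b).

In case (a), (6) shows that $R$ is a fixed point of the map
$$(Th)(\theta)=\frac1{D(\theta)}\int\Big(\frac1b+\mathbb E_xh\Big)k(\theta,z)\,\nu(dz)$$
on $C[\theta_-,\theta_+]$. This map is a contraction with modulus $\max_\theta(1-1/D)<1$.

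Suppose $h$ is nonnegative and nondecreasing. Then so is $x\mapsto\mathbb E_xh$, whose derivative is the covariance of $\theta$ and $h(\theta)$. Assign payoff $1/b+\mathbb E_xh$ to a product of quality $x$, and assign quality zero and payoff zero to not buying. Then $Th(\theta)$ is the expected payoff of the alternative chosen by type $\theta$. Its derivative in $\theta$ is the covariance of the chosen quality and payoff. This is nonnegative, because the two are ordered alike. Iterating $T$ from zero shows that $R$ is nondecreasing. (Ghili et al. 2025 prove a related ordering for two products.)

In case (b), let $m^\circ$ be the largest markup among the tiers. If $m^\circ\le\mu$, then $0\le R\le\mu$. Otherwise, $m^\circ-R(\theta)$ is the expectation of a nonnegative function of the chosen alternative. Choice probabilities of two types differ by a factor of at most $e^{\Delta x^+}$. By (6), $\min_\theta(m^\circ-R)\le1/b$. Hence $0\le m^\circ-R\le e^{\Delta x^+}/b$, which proves (9).

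*Step 4: cases (a) and (b).* When $\beta=0$, symmetrizing (7) gives
$$f(x)=b\iint e^{(\theta+\theta')x}\psi(x)\,dG(\theta)\,dG(\theta'),$$
where
$$\psi(x)=\frac{\theta+\theta'}2-bc'(x)-\frac b2(\theta-\theta')(R(\theta)-R(\theta')).$$
By (9) and the choice of $\hat x$, $\psi(x)\le-bc'(\hat x)/2<0$ for all real $x\ge\hat x$. All positive zeros of $f$ thus lie in $(0,\hat x)$, and the integral for $f(\hat x)$ has no cancellation.

The Taylor coefficients of $c'$ at $\hat x$ are nonnegative. So on $|x-\hat x|=e\hat x$,
$$|\psi(x)|\le|\psi(\hat x)|+b\big(c'(4\hat x)-c'(\hat x)\big)\le\frac{2c'(4\hat x)}{c'(\hat x)}|\psi(\hat x)| .$$
Thus (8) holds with $x_0=\hat x$ and $L=2c'(4\hat x)/c'(\hat x)$.

*Step 5: case (c).* Put $\tau=1/(2\Gamma)$ and $x_0=(1-\tau)\hat x$. Write $Z_0=Z(x_0)$ and $Y_0=Y(x_0)$. At $x_0$,
$$s=b\tau,\qquad s^2c'\le\beta/2,\qquad s\Delta\le\beta/2,\qquad|Y'Z-YZ'|\le\Delta Y_0Z_0 .$$
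The last inequality uses $R\ge0$ and the identity
$$Y'Z-YZ'=\iint(\theta-\theta')R(\theta)e^{(\theta+\theta')x}\,dG\,dG.$$
Since $Z'$ and $c$ are nonnegative at $x_0$, (7) gives
$$f(x_0)\ge\tfrac\beta2(Z_0^2+b\tau Y_0Z_0)\ge\tfrac{\beta\tau}2(Z_0^2+bY_0Z_0).$$
On $|x-x_0|=e\hat x$, we have $|x|\le4\hat x$ and $|s|\le4b$. Bounding each term of (7) and using $b=\beta\hat x$,
$$\begin{aligned}\frac{|f(x)|}{\beta\,\mathcal E(x)}&\le\big[1+4\theta_+\hat x+4bc(4\hat x)+16b\hat xc'(4\hat x)\big]Z_0^2+(4+16\Delta\hat x)\,bY_0Z_0\\&\le16\Gamma(Z_0^2+bY_0Z_0).\end{aligned}$$
Thus (8) holds with $L=64\Gamma^2$. By Assumption 1, $x^+<\hat x$, so all of $(0,x^+)$ lies within $\hat x$ of $x_0$. $\square$

### A.7 Proof of Theorem 3

**Lemma 4.** *Let $b=1$, $\beta=0$, $J=\emptyset$ and $\Delta>0$, and let $c$ be continuous. Let $F_0$ be a finite measure with positive density on $[\theta_-,\theta_+]$. Suppose $g(x)=\int e^{\theta x-c(x)}dF_0$ is at most one on $[0,x^+]$ and equals one at distinct points $x_1,\dots,x_K$.*

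*Then, for each $n\ge K$, some distribution $F$ and some $a_1=\dots=a_n$ force at least $K$ tiers in variation (i). Some $F$ and $\lambda$ do so in variation (ii). In both cases $dF/dF_0$ is smooth and positive.*

*Proof.* Let $\nu_0$ be a probability measure on the designs $(x_i,1)$ that gives each a positive multiple of $1/n$. For any line put
$$v_\nu(\theta)=\int e^{\theta x-c(x)-1}\,d\nu,$$
and let $v_0=v_{\nu_0}$. For small $\eta>0$, take $dF=(1+2\eta v_0)\,dF_0$. Set $e^{a_i}=\eta/n$ in variation (i) and $\lambda=1/e$ in variation (ii). Dividing $F$ and $\lambda$ by the mass of $F$ does not change the optimal lines, so we do not normalize.

Let $\Psi(\nu)=\Pi(\nu)-|\nu|/e$. In either variation, an optimal $\nu$ satisfies $\Psi(\nu)\ge\Psi(\eta\nu_0)$. The hypothesis gives $\int v_\nu\,dF_0\le|\nu|/e$, with equality for $\eta\nu_0$. Since $R_{\eta\nu_0}=\eta v_0/(1+\eta v_0)$,
$$\Psi(\eta\nu_0)=\eta^2\int v_0^2\,dF_0+O(\eta^3)>0. \tag{10}$$

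For any line, $R_\nu=\int(m-R_\nu)k\,d\nu\le e^{-R_\nu}v_\nu$. Hence $R_\nu\le\log(1+v_\nu)$, and $R_\nu\le v_\nu-v_\nu^2+O(v_\nu^3)$ for small $v_\nu$. For an optimal line, the first bound and (10) give
$$\int\big(v_\nu-\log(1+v_\nu)\big)\,dF_0\le2\eta\int v_0v_\nu\,dF_0 .$$
As $v_\nu$ lies between two constant positive multiples of $|\nu|$, this implies $|\nu|=O(\eta)$. The second bound then gives
$$\Psi(\nu)\le\eta^2\int v_0^2\,dF_0-\int(v_\nu-\eta v_0)^2\,dF_0+O(\eta^3).$$
Comparing with (10), we find $\int(v_\nu/\eta-v_0)^2\,dF_0=O(\eta)$.

Suppose optimal lines with fewer than $K$ tiers existed along a sequence $\eta\to0$. A subsequence of the quality marginals of $\nu/\eta$ would converge to a measure supported on fewer than $K$ points. Its function $v$ would equal $v_0$ on $[\theta_-,\theta_+]$. This contradicts the linear independence of distinct exponentials. $\square$

It remains to construct $F_0$ for market (1). Divide $[0,\ell]$ into $K$ equal closed intervals $I_j$ with midpoints $y_j$. Put $\kappa=2\pi K/\ell$ and
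$$U(x)=\sin^2\frac{\kappa(x-y_1)}2,\qquad T_j(x)=\frac{U(x)}{K^2\sin^2(\pi(x-y_j)/\ell)} .$$
The $T_j$ are translates of the normalized Fejér kernel. They are nonnegative, sum to one, and satisfy $T_j(y_j)=1$. Each is a trigonometric polynomial with frequencies below $\kappa$ whose coefficients have absolute sum one. On $I_j$, put $w=\kappa(x-y_j)/2\in[-\pi/2,\pi/2]$. Then
$$T_j\ge(\sin w/w)^2\ge\cos^2w=1-U. \tag{11}$$

For $u\in[-1,1]^K$, let $h_u=\sum_ju_jT_j-2U$. Obtain $\tilde h_u$ by multiplying the coefficient of $h_u$ at each frequency $\gamma$ by $e^{\gamma^2/2}$. If $\phi$ is the standard normal density, then $\phi*\tilde h_u=h_u$. Since $\kappa^2/2<2.2K$, the constant
$$\varepsilon=\frac{e^{-2.2K}}{2(K+2)}$$
satisfies $|\varepsilon\tilde h_u|\le1/2$.

Let $F_0$ have density $\phi(t)(1+\varepsilon\tilde h_u(t))$ in $t=\theta-\ell\in[-\ell,2\ell]$. Because $\theta x-c(x)=tx-x^2/2$, the function in Lemma 4 is
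$$g_u(x)=\int_{-\ell}^{2\ell}\phi(t-x)\big(1+\varepsilon\tilde h_u(t)\big)\,dt=1+\varepsilon h_u(x)-r_u(x).$$
On $[0,\ell]$, the truncation error satisfies
$$0\le r_u\le\tfrac32e^{-\ell^2/2}=\tfrac32e^{-4.5K}<\varepsilon,$$
because $3(K+2)<e^{2.3K}$ for all $K\ge1$.

If $u_j=1$, then $h_u(y_j)=1$, so $\max_{I_j}g_u>1$. If $u_j=-1$, then (11) gives $h_u\le1-2T_j-2U\le-1$ on $I_j$, so $\max_{I_j}g_u<1$.

The Poincaré–Miranda theorem states that a continuous map from $[-1,1]^K$ to $\mathbb R^K$ has a zero if, for each $j$, its $j$th component is negative on the face $u_j=-1$ and positive on the face $u_j=1$ (Kulpa 1997). Hence some $u$ has $\max_{I_j}g_u=1$ for every $j$. At the endpoints of the intervals, $U=1$ and so $g_u<1$. The $K$ maximizers are therefore distinct, and Lemma 4 applies. $\square$

### A.8 The Two Counterexamples of Section 3.3

For the first, let $F_0$ be the uniform distribution on $[\theta_-,\theta_+]$ with $0\le\theta_-<\theta_+$, and let $c(x)=\log\int e^{\theta x}dF_0$. This cost is increasing, strictly convex and real-analytic, and $g\equiv1$. Lemma 4 gives $n$ tiers for every $n$.

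For the second, note that the proof of Lemma 4 is unchanged when $x$ and $\theta$ are vectors and $F_0$ has a positive density on a disc. Let $x\in[0,6]^2$, $c(x)=|x|^2/2$ and $x^\circ=(3,3)$. Let $F_0$ have density proportional to $e^{-\theta\cdot x^\circ}$ on $\{|\theta-x^\circ|\le3\}$. Then
$$g(x^\circ+y)\propto e^{-|y|^2/2}\int_{|t|\le3}e^{t\cdot y}\,dt .$$
This function is radial and decreases in $|y|$ for $|y|\ge3$. It has a strict local minimum at $y=0$, because each coordinate of a uniform point in the disc has variance $9/4>1$. Its maximum is therefore attained on a circle of feasible qualities. After scaling $F_0$ so that this maximum is one, Lemma 4 again gives $n$ tiers for every $n$. $\square$
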